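# Outlier detection in time series: an exact multi-period convex hull, of quasi-polynomial size for bounded variance ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mixed-integer epigraph that arises when a Wiener process is estimated from $n$ noisy observations, some of which are outliers of either sign. Gómez described its convex hull for two periods. To our knowledge, the exact formulations available for $n$ periods have exponential size. We give an exact semidefinite formulation of the $n$-period hull, without side constraints on the indicators, of size $n^{O((\sqrt\nu+\log n)\log(n\kappa))}$. Here $\nu$ is the largest noise variance divided by the shortest time between observations, and $\kappa$ is the ratio of the largest to the smallest variance in the model. The size is $n^{O(\log^2 n)}$ when these ratios are bounded.

**Key words.** Outlier detection, indicator variables, convex hull, semidefinite optimization, submodularity

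**AMS subject classifications.** 90C11, 90C22

## 1. Introduction

Estimating a Wiener process while discarding corrupted observations is a mixed-integer quadratic problem with a weak natural relaxation. Gómez [6] strengthened it by splitting the objective into terms that involve two consecutive periods and computing the convex hull of each term. The sum of these convexifications can be far from the convex envelope of the whole objective (see the example in §3.2).

In this paper we convexify all periods at once. The difficulty is that a retained observation is noisy, so it does not separate the past from the future. Every indicator therefore affects every estimate, and the shortest-path formulations known for tridiagonal quadratics do not apply.

**Contributions and outline.** We construct an explicit semidefinite formulation and prove that it projects exactly onto the $n$-period convex hull (Theorem 3.1). Its size is quasi-polynomial if $\nu$ is polylogarithmic and $\kappa$ is polynomial in $n$. This covers equally spaced observations with a fixed noise level. The formulation does not depend on the observations or on the outlier penalties, and no assumption is made on their signs, magnitudes or precision. Side constraints on the indicators can be added, but they are not convexified. The result is structural: the formulation is too large for current solvers.

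Section 2 gives the model and earlier work. Section 3 states the formulation and the main theorem, §4 proves it, and §5 concludes.

**Notation.** Let $N=\{1,\dots,n\}$ with $n\ge2$, and let $e$ be a vector of ones. We write $\wedge,\vee$ for the componentwise minimum and maximum, $a_+=\max\{a,0\}$, and $\|w\|_H^2=w^\top Hw$. Indicator functions are $\mathbf 1[\cdot]$ and $\mathbf 1_E$. The Lebesgue measure of $U\subseteq\mathbb R$ is $|U|$. The statement $|\varphi''|\le M$ means that $\varphi$ is differentiable and $\varphi'$ is $M$-Lipschitz.

## 2. Background

### 2.1. Model

A Wiener process is observed at times $0<t_1<\dots<t_n$, with noise variances $\sigma_i^2$. Put $t_0=0$, $x_0=0$, $a_i=1/\sigma_i^2$ and $c_i=1/(t_i-t_{i-1})$. For $w=(x,v)\in\mathbb R^{2n}$, let
$$f(w)=w^\top Hw=\sum_{i=1}^n a_i(x_i-v_i)^2+\sum_{i=1}^n c_i(x_i-x_{i-1})^2 .$$
The variable $x_i$ estimates the process, and $v_i$ corrects observation $i$ if it is declared an outlier ($z_i=1$). The objective of the estimation problem [6, (3.4)] is $f/2$ plus an affine function of $(x,z,v)$. The set to convexify is therefore
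$$X_n=\{(x,z,v,s)\in\mathbb R^n\times\{0,1\}^n\times\mathbb R^n\times\mathbb R:\ f(x,v)\le s,\ \ v_i(1-z_i)=0\ \ \forall i\in N\}.$$
Our bounds depend on
$$\nu=\frac{\max_{i\ge2}c_i}{\min_i a_i},\qquad \kappa=\frac{\max_i\max\{a_i,c_i\}}{\min_i\min\{a_i,c_i\}} .$$

Theorem 4.2 of [6] treats $n=2$ with $c_1=0$. It states that the closed convex hull is given by $0\le z\le e$ and
$$s\ge f(x,v)+\frac{(v_1-v_2)^2}{1/a_1+1/c_2+1/a_2}\left(\frac1{\min\{1,z_1+z_2\}}-1\right).\tag{2.1}$$

### 2.2. Literature review on convexification

Wei et al. [20] reduce the convex hull of a quadratic with indicators to a polytope whose vertices encode the inverses of its principal submatrices. Compact formulations are known when the matrix is tridiagonal [15] or has a tridiagonal inverse [13]. Gómez and Neto [8] convexify regression terms with one outlier indicator.

The closest result is due to Choi et al. [4]. For a tree support graph, they give an exact conic quadratic formulation that is exponential in the number of leaves. The support graph of $H$ is a tree with $n$ leaves. Bhathena et al. [3] optimize over such sets in $O(n^2)$ time, using value functions with linearly many pieces, but do not give a convex hull.

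For Stieltjes matrices, tractability through submodularity was shown in [1, 9]. The relaxation of Liu et al. [14] has exponentially many inequalities and is exact when the linear coefficients have a common sign. Decay of the inverse matrix gives approximate formulations [4, 7]. For banded matrices, Fattahi and Gómez [5] give formulations that are exact with high probability over the objective.

## 3. Convexification

### 3.1. The formulation

We use a moment relaxation in the sense of [12, 18]. Its discrete variables are the signs $\tau=\operatorname{sign}(v)\in\{-1,0,1\}^n$. Its continuous variables are $w$ and the inverse matrix $W$ of [20].

A *test* is one of the following functions of $\tau$:
$$\mathbf 1[\tau_j=\varsigma]\quad(j\in N,\ \varsigma\in\{-1,0,1\}),\qquad \mathbf 1[\tau_j\ne0,\ \tau_{j+1}\neq 0,\ \dots,\ \tau_l\ne0]\quad(j\le l).$$
An *event of depth $d$* is a set $E$ whose indicator is a product of at most $d$ tests. Every event is a Cartesian product $E_1\times\dots\times E_n$. Let $\mathcal B_d$ be the linear span of the indicators of these events.

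Let $\mathcal P_{d,k}$ be the space of polynomials of degree at most $k$ in the indeterminates $w\in\mathbb R^{2n}$ and $W\in\mathbb R^{2n\times2n}$, with coefficients in $\mathcal B_d$. Put $Z=\operatorname{Diag}(e,|\tau_1|,\dots,|\tau_n|)$. For $d\ge1$, consider the linear functionals $\tilde{\mathbb E}$ on $\mathcal P_{2d,2}$ that satisfy:

* **(P1)** $\tilde{\mathbb E}[1]=1$, and $\tilde{\mathbb E}[p^2]\ge0$ for all $p\in\mathcal P_{d,1}$.
* **(P2)** $\tilde{\mathbb E}[gp]=0$ for all $p\in\mathcal P_{2d-1,1}$ and every entry $g$ of $(I-Z)w$, $(I-Z)W$ and $Z(HW-I)$.
* **(P3)** $\tilde{\mathbb E}[\mathbf 1_E\,\tau_jv_j]\ge0$ for all $j\in N$ and all events $E$ of depth $d$.

Define
$$R_d=\big\{(x,z,v,s):\ \exists\,\tilde{\mathbb E}\text{ satisfying (P1)–(P3)},\ \ (x,v)=\tilde{\mathbb E}[w],\ \ \tilde{\mathbb E}[|\tau|]\le z\le e,\ \ \tilde{\mathbb E}[w^\top Hw]\le s\big\}.$$

There are at most $(n+2)^{2d}$ events of depth $d$. Hence (P1) is one linear matrix inequality of order $n^{O(d)}$, and (P2)–(P3) are $n^{O(d)}$ linear constraints. A basis of $\mathcal B_{2d}$ can be extracted from the Gram matrix of the events, whose entries are cardinalities of Cartesian products. So the system can be written down in $n^{O(d)}$ arithmetic operations.

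### 3.2. Exactness

**Theorem 3.1.** *There is an absolute constant $C$ such that, for all $n\ge2$ and all positive $a,c\in\mathbb R^n$,*
$$\operatorname{cl\,conv}(X_n)=R_d\qquad\text{whenever}\qquad d\ge C(\sqrt\nu+\log n)\log(n\kappa).$$
*Thus $\operatorname{cl\,conv}(X_n)$ has an exact semidefinite formulation of size $n^{O((\sqrt\nu+\log n)\log(n\kappa))}$.*

We prove Theorem 3.1 in §4. If $\kappa$ is polynomial in $n$, the size is $n^{O(\log^2n)}$ for $\nu=O(\log^2 n)$. It is still $2^{o(n)}$ for $\nu\le n^{2-\epsilon}$ with fixed $\epsilon>0$.

*Remark 3.2.* The case $c_1=0$, which includes the set behind (2.1), reduces to Theorem 3.1. Here $\kappa$ is computed from the nonzero coefficients.

Split $X_n$ according to the first index $j$ with $z_j=0$. The pieces with $j=n$ or with no such index are convex. On any other piece, the terms of $f$ that involve periods before $j$ form a convex quadratic in the free differences $x_i-v_i$ and $x_{i+1}-x_i$, $i<j$. The remaining terms define the face $z_j=0$ of an instance on periods $j,\dots,n$, in which both coefficients of the first period equal $a_j/2$. This at most doubles $\nu$ and $\kappa$. The standard formulation for a union of $n+1$ sets [10] then describes the hull up to closure, with the same size bound.

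Points of $\operatorname{conv}(X_n)$ with binary $z$ belong to $X_n$, and we show in §4 that $\operatorname{conv}(X_n)$ is closed. This gives the following consequence.

**Corollary 3.3.** *Let $d$ be as in Theorem 3.1. For any observations and any linear outlier penalties, the estimation problem without side constraints has the same optimal value as its relaxation over $R_d$. With side constraints, $R_d$ together with $z\in\{0,1\}^n$ gives a correct formulation, whose relaxation implies all the two-period inequalities of* [6].

*Example.* Let $a=c=e$, $n\ge3$, $x_i=v_i=i$ and $z=\epsilon e$ with $0<\epsilon\le\frac12$. The conic terms of [6, Corollary 4.4] give
$$s\ge n+\Big(\frac{n-3}5+\frac12\Big)\Big(\frac1{2\epsilon}-1\Big).$$
On the other hand, $f\ge v_n^2/(n+1)$ by the Cauchy–Schwarz inequality. So the hull enforces $s\ge v_n^2/((n+1)z_n)=n^2/((n+1)\epsilon)$. The ratio of the second bound to the first tends to $10$ as $n\to\infty$ and $\epsilon\to0$.

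## 4. Proof of Theorem 3.1

### 4.1. Main idea and proof outline

Take a point of $X_n$. Let $\tau=\operatorname{sign}(v)$, and let $W$ be the inverse of the principal submatrix of $H$ selected by $Z$, padded with zeros. Evaluation at $(\tau,w,W)$ satisfies (P1)–(P3), so $\operatorname{conv}(X_n)\subseteq R_d$.

Since $H\succ0$, the set $X_n$ is a finite union of closed convex sets with the same recession cone. Hence $\operatorname{conv}(X_n)$ is closed [17, Corollary 9.8.1]. As the epigraph of a proper closed convex function, it is the intersection of its valid inequalities of the form $s-2b^\top w+\lambda^\top z+\gamma\ge0$.

If $\lambda_j<0$, replacing $\lambda_jz_j$ by $\lambda_j$ gives a valid inequality that is stronger when $z_j\le1$. We may therefore fix $b$, $\gamma$ and $\lambda\ge0$ such that
$$\Phi(w):=w^\top Hw-2b^\top w+\sum_j\lambda_j\mathbf 1[v_j\ne0]+\gamma\ \ge\ 0\qquad\forall w\in\mathbb R^{2n}.\tag{4.1}$$
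Let $\tilde\Phi$ be the polynomial obtained by writing $|\tau_j|$ in place of $\mathbf 1[v_j\neq0]$. We must show that $\tilde{\mathbb E}[\tilde\Phi]\ge0$.

We represent a real variable by a *ladder* of binary guesses, one for each threshold $\theta$, of whether the variable exceeds $\theta$. The proof has four steps.

1. A few signs locate $x_i$ up to an error controlled by $\Phi$ (Propositions 4.1–4.4). This gives *coarse* ladders.
2. Inequalities valid for actual points remain valid under $\tilde{\mathbb E}$, up to the error of any family of ladders (Propositions 4.5 and 4.6).
3. If $\tilde{\mathbb E}[\tilde\Phi]\le0$, the coarse error is at most a polynomial factor times the error of any other family (Proposition 4.7).
4. Reading the indicators near each period gives *fine* ladders, whose error is smaller than the coarse error by a larger polynomial factor (Propositions 4.8 and 4.9).

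Steps 3 and 4 force both errors to vanish. This is how an exponential decay estimate yields an exact result.

Several ingredients are borrowed. Threshold encodings and the Lovász extension are standard for submodular functions [2, 16]. Proposition 4.1 is a version of the piece count in [3], proved by monotone selection [19]. Step 2 uses a one-dimensional form of Ilmanen's insertion lemma [11]. Proposition 4.8 is a decay estimate of the kind used in [4, 7]. We prove each statement in the form needed.

### 4.2. Formal proof

Scaling $H$ only rescales $s$ and $W$, so assume that all $a_i,c_i\in[1/\kappa,1]$. Put $c_{n+1}=0$ and $\Gamma=6n^2\kappa\ge24$.

The matrix $H$ has diagonal entries at most $3$ and nonpositive off-diagonal entries. Each coordinate of $w$ is a signed sum of at most $n+1$ of the differences squared in $f$, so $\|w\|^2\le\Gamma\|w\|_H^2$. The sign pattern of $H$ makes $\Phi$ submodular:
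$$\Phi(w\wedge w')+\Phi(w\vee w')\le\Phi(w)+\Phi(w').\tag{4.2}$$
By (4.1), each term on the left is itself bounded by the right-hand side.

Given $w$ with sign vector $\tau$, call all coordinates $x_j$ and all nonzero coordinates $v_j$ *free*. Let $w^\tau$ minimize $w^\top Hw-2b^\top w$ over the free coordinates, with the others set to zero. Since $\lambda\ge0$, we have $\Phi(w)\ge\Phi(w^\tau)+\|w-w^\tau\|_H^2$. Therefore
$$\|w-w^\tau\|^2\le\Gamma\Phi(w),\qquad (Hw-b)_l^2\le3\Phi(w)\quad\text{for every free coordinate } l.\tag{4.3}$$

We use decision trees on $\tau$. Each node asks either for one entry $\tau_j$, or for the position of the nearest zero of $\tau$ to the left or right of a given index. Each answer is an event of depth two, so the leaves are events that partition $\{-1,0,1\}^n$.

A tree is *short* if its height is $O((\sqrt\nu+\log n)\log\Gamma)$, with an absolute constant. Every product below involves a bounded number of functions computed by short trees. Hence, for large enough $C$, all our uses of (P1)–(P3) respect the depth $d$. In particular, if a short tree computes $F\ge0$, then $\tilde{\mathbb E}[Fp^2]\ge0$, because $Fp^2$ is a nonnegative combination of the squares $(\mathbf 1_Ep)^2$.

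#### Step 1. Locating a state from a few signs

Fix $i\in N$.

**Proposition 4.1.** *There is a nonempty set $A_i\subset\mathbb R$ of at most $2n+1$ points such that $\operatorname{dist}(x_i,A_i)^2\le\Gamma\Phi(w)$ for all $w$.*

*Proof.* The function $\Phi$ is coercive and lower semicontinuous. Its minimizers subject to $x_i=\theta$ form a nonempty compact set, which is closed under $\wedge$ by (4.2). Let $w(\theta)$ be its least element.

For $\theta<\theta'$, (4.2) shows that $w(\theta)\wedge w(\theta')$ is also a minimizer for $\theta$. Thus $w(\theta)\le w(\theta')$. The sign vectors of these points form a chain, so there are at most $2n+1$ of them.

Let $A_i$ consist of the corresponding values $x_i^\tau$. By (4.3), $\operatorname{dist}(\theta,A_i)^2\le\Gamma\Phi(w(\theta))$ for every $\theta$, which proves the claim. ∎

A *sign bit* is one of the $2n+2$ functions $0$, $1$, $\mathbf 1[v_j>0]$ and $\mathbf 1[v_j\ge0]$. Sign bits are nondecreasing and commute with $\wedge$ and $\vee$.

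**Proposition 4.2.** *If $\operatorname{dist}(\theta,A_i)\ge\rho>0$, then some sign bit equals $\mathbf 1[x_i>\theta]$ at every $w$ with $\Phi(w)\le\rho^2/\Gamma^3$.*

*Proof.* Suppose not, and choose one counterexample for each sign bit. Let $w^-$ be the join of the counterexamples with $x_i\le\theta$. Let $w^+$ be the meet of those with $x_i>\theta$. Both families are nonempty, because the constants are sign bits.

Every sign bit equals $1$ at $w^-$ or equals $0$ at $w^+$. Hence $w^+$ and $w'=w^+\wedge w^-$ have the same sign vector $\tau$. By (4.2), both points satisfy
$$\Gamma\Phi\le(2n+2)\rho^2/\Gamma^2<\rho^2/9.$$
By (4.3), both lie at distance less than $\rho/3$ from $w^\tau$. Since $x_i'\le\theta<x_i^+$, we get $x_i^+-\theta<2\rho/3$. Proposition 4.1 gives $\operatorname{dist}(x_i^+,A_i)<\rho/3$. Together these contradict $\operatorname{dist}(\theta,A_i)\ge\rho$. ∎

The next result shows that two points of small slack are ordered if they are very far apart in one state.

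**Proposition 4.3.** *If $\Phi(w),\Phi(w')\le\eta$ and $x_i-x_i'>\Gamma^{2n}\sqrt\eta$, then $v\ge v'$.*

*Proof.* Put $\zeta=\sqrt{6\eta}$. By (4.2) and (4.3), the residual $Hw-b$ is at most $\zeta$ in absolute value on the free coordinates of each of $w$, $w'$, $w\vee w'$ and $w\wedge w'$.

Let $p=(w\vee w')-w'\ge0$, and let $p_j=(x_j-x_j')_+$ be its $x_j$-coordinate. For $l\in N$ with $|l-j|=1$,
$$-2\zeta\le(Hp)_{x_j}\le3p_j-p_l/\Gamma,\qquad\text{so}\qquad p_l+\zeta\le3\Gamma(p_j+\zeta).$$
If $p_j\le2\Gamma\zeta$ for some $j$, then $p_i\le(3\Gamma)^n\zeta\le\Gamma^{2n}\sqrt\eta$, contrary to the hypothesis. Hence $a_j(x_j-x_j')>2\zeta$ for all $j$.

Suppose that $v_j<v_j'$. If $v_j'\ne0$, compare $w\vee w'$ with $w'$. Otherwise $v_j\neq0$, and we compare $w$ with $w\wedge w'$. In either case the two points share a nonzero $v_j$-coordinate. Their residuals in that coordinate differ by $a_j(x_j-x_j')>2\zeta$, a contradiction. ∎

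We now strengthen Proposition 4.2 by letting the tolerance grow with the distance from $\theta$.

**Proposition 4.4.** *If $\operatorname{dist}(\theta,A_i)\ge\rho>0$, then a tree of height $O(\log\Gamma)$ outputs $\mathbf 1[x_i>\theta]$ at every $w$ with $\Phi(w)\le\rho(\rho+|x_i-\theta|)/\Gamma^6$.*

*Proof.* Measure lengths in units of $\rho$ and $\Phi$ in units of $\rho^2$, so that $\rho=1$. Put $\delta(w)=1+|x_i-\theta|$, and call $w$ *good* if $\Phi(w)\le\delta(w)/\Gamma^6$.

Every interval of length $R$ has an interior point at distance at least $R/(4n+4)\ge R/\Gamma$ from $A_i$. Proposition 4.2 therefore gives the following.

> (∗) Every interval of length $R\ge1$ has an interior point $\theta'$ such that some sign bit equals $\mathbf 1[x_i>\theta']$ at all good points with $\delta\le4R^2$.

Let $R_0=1$ and $R_{r+1}=2R_r^2$. Let $k$ be the first index with $R_k\ge2\Gamma^{2n}$. Then $k=O(\log(n\log\Gamma))=O(\log\Gamma)$.

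For each $r\le k$ we construct sign bits $\beta_r^+,\beta_r^-$ such that
$$\mathbf 1[x_i>\theta+R_r]\ \le\ \beta_r^+\ \le\ \mathbf 1[x_i>\theta]\ \le\ \beta_r^-\ \le\ \mathbf 1[x_i\ge\theta-R_r].\tag{4.4}$$
For $r<k$, this will hold at the good points with $\delta\le4R_r^2$. For $r=k$, it will hold at all good points.

For $r=0$, take $\beta_0^+=\beta_0^-$ from Proposition 4.2. For $0<r<k$, apply (∗) to $[\theta,\theta+R_r]$ and to $[\theta-R_r,\theta]$.

For $r=k$ we construct $\beta_k^+$. The construction of $\beta_k^-$ is symmetric. Let $S^+$ be the set of good points with $x_i>\theta+R_k$, and $S^-$ the set of good points with $x_i\le\theta$. If either set is empty, a constant bit works.

Otherwise apply (∗) to the interval from $\sup_{S^-}x_i$ to $\inf_{S^+}x_i$. It contains $\theta$ and has length $R\ge R_k$. Among points with $\delta\le R^2$, the resulting bit $\beta$ is $1$ on $S^+$ and $0$ on $S^-$.

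Choose $w^\pm\in S^\pm$ with $|x_i^\pm-\theta|\le R+1$. Then $\beta(w^+)=1$ and $\beta(w^-)=0$. Let $w\in S^+$ have $\delta=\delta(w)>R^2$. Then $\Phi(w),\Phi(w^+)\le\delta$, and
$$x_i-x_i^+\ge\delta-R-2>\delta/2>\Gamma^{2n}\sqrt\delta .$$
Proposition 4.3 gives $v\ge v^+$, so $\beta(w)=1$. In the same way, every $w\in S^-$ with $\delta(w)>R^2$ has $v\le v^-$ and $\beta(w)=0$. Thus we can take $\beta_k^+=\beta$.

The tree examines $r=k,k-1,\dots,0$ in turn. It outputs $1$ if $\beta_r^+=1$, outputs $0$ if instead $\beta_r^-=0$, and otherwise continues. It stops by level $0$.

If a good point passes level $r+1$, then (4.4) gives $\delta\le1+R_{r+1}\le4R_r^2$. So (4.4) holds at every level that the point reaches, and the output is correct. ∎

#### Step 2. Ladders

A *ladder* is a family $u=(u_\theta)_{\theta\in\mathbb R}$ of binary functions of $\tau$, each computed by a short tree. We require that $\theta\mapsto u_\theta$ be piecewise constant with finitely many pieces, that $u_\theta\equiv1$ for all $\theta$ below some $\theta_0$, and that $u_\theta\equiv0$ for large $\theta$. The functions on the bounded pieces are the *rungs*. Define
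$$\omega_\theta(x)=u_\theta(\theta-x)_++(1-u_\theta)(x-\theta)_+,\qquad D(x;u)=2\int\omega_\theta(x)\,d\theta .$$
For $\varphi$ with bounded second derivative, define $\varphi^u(x)=\varphi(x)-\int\varphi''(\theta)\omega_\theta(x)\,d\theta$. Taylor's formula gives
$$\varphi^u(x)=\varphi(\theta_0)+\varphi'(\theta_0)(x-\theta_0)+\int_{\theta_0}^\infty\varphi''(\theta)\,u_\theta\,(x-\theta)\,d\theta .$$
So $\varphi^u$ is affine in $x$, with coefficients that are affine in the rungs. With $\hat x=\theta_0+\int_{\theta_0}^\infty u_\theta\,d\theta$, we obtain
$$D(x;u)=x^2-(x^2)^u=(x-\hat x)^2+2\iint_{\theta<\theta'}(1-u_\theta)u_{\theta'}\,d\theta\,d\theta',\tag{4.5}$$
$$|\varphi(x)-\varphi^u(x)|\le\tfrac M2D(x;u)\qquad\text{if }|\varphi''|\le M.\tag{4.6}$$
Both relations hold for arbitrary binary values of the rungs.

Put $\bar w=(\bar x,\bar v)=Wb$, a vector of linear forms in the indeterminates. By (4.5) and (P1), $\tilde{\mathbb E}[\mathbf 1_ED(\bar x_j;u)]\ge0$ for every leaf $E$ of a short tree.

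**Proposition 4.5.** *Let $K\succ0$ have nonpositive off-diagonal entries, and let*
$$P(x,u)=x^\top Kx-2x^\top F(u)+\ell(u),$$
*where $F$ and $\ell$ are affine and each $u_k$ appears in at most one component of $F$. Suppose that $P\ge0$ for all real $x$ and binary $u$. Substitute linear forms for $x$, and binary functions computed by short trees for $u$. Then $\tilde{\mathbb E}[\mathbf 1_EP]\ge0$ for every leaf $E$ of a short tree.*

*Proof.* After complementing some of the $u_k$, their coefficients in $F$ are nonnegative. Write
$$P=\|x-K^{-1}F\|_K^2+P_0(u),\qquad P_0=\ell-F^\top K^{-1}F.$$
Then $P_0\ge0$ on binary vectors. Since $K^{-1}$ is entrywise nonnegative, the multilinear form of $P_0$ has nonpositive quadratic coefficients.

Let $\mu=\tilde{\mathbb E}[\mathbf 1_E]$ and $\mu_k=\tilde{\mathbb E}[\mathbf 1_Eu_k]\in[0,\mu]$. We have $\tilde{\mathbb E}[\mathbf 1_Eu_ku_l]\le\min\{\mu_k,\mu_l\}$. Hence
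$$\tilde{\mathbb E}[\mathbf 1_EP]\ \ge\ \tilde{\mathbb E}[\mathbf 1_EP_0]\ \ge\ \int_0^\mu P_0\big((\mathbf 1[t<\mu_k])_k\big)\,dt\ \ge\ 0 .\qquad∎$$

Put $y_j=-b_{v_j}/a_j$. Completing squares gives
$$\Phi(w)=q(x)+\sum_j\big(a_j(x_j-v_j-y_j)^2+\lambda_j\mathbf 1[v_j\ne0]\big),\tag{4.7}$$
where $q(x)$ is $\sum_jc_j(x_j-x_{j-1})^2$ plus an affine function of $x$.

**Proposition 4.6.** *Let $E$ be a nonempty leaf of a short tree, and let $u^1,\dots,u^n$ be ladders. Let $\varphi_{j,\varsigma}$, for $j\in N$ and $\varsigma\in E_j$, satisfy $|\varphi_{j,\varsigma}''|\le4$ and*
$$q(x)+\sum_j\varphi_{j,\tau_j}(x_j)\ge0\qquad\forall x\in\mathbb R^n,\ \tau\in E.$$
*Then*
$$\tilde{\mathbb E}\Big[\mathbf 1_E\Big(q(\bar x)+\sum_j\varphi_{j,\tau_j}^{u^j}(\bar x_j)+6\sum_jD(\bar x_j;u^j)\Big)\Big]\ge0 .$$

*Proof.* Let $\varphi_j=\min_{\varsigma\in E_j}\varphi_{j,\varsigma}$. Since $E$ is a Cartesian product, $q(x)+\sum_j\varphi_j(x_j)\ge0$. We replace the functions $\varphi_j$, one at a time, by minorants $\chi_j$ with $|\chi_j''|\le4$, while preserving this inequality.

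At step $j$, let $g(t)$ be the infimum, over all $x$ with $x_j=t$, of $q$ plus the current functions of the other coordinates. Then $g\ge-\varphi_j$. Moreover $g(t)-2t^2$ is concave, because $c_j+c_{j+1}\le2$.

So the convex function $2t^2-g(t)$ lies below $h(t)=\varphi_j(t)+2t^2$. It therefore lies below the convex envelope
$$\check h(t)=\inf\Big\{\sum_k\mu_kh(t+t_k):\ \mu\ge0,\ \sum_k\mu_k=1,\ \sum_k\mu_kt_k=0\Big\}.$$
The function $h(t)-4t^2$ is concave, so this formula shows that $\check h(t)-4t^2$ is concave too. Hence $0\le\check h''\le8$. The function $\chi_j(t)=\check h(t)-2t^2$ satisfies $-g\le\chi_j\le\varphi_j$ and $|\chi_j''|\le4$, as required.

By (4.6), for all real $x$ and all binary values of the rungs,
$$q(x)+\sum_j\big(\chi_j^{u^j}(x_j)+2D(x_j;u^j)\big)\ge0,\qquad(\varphi_{j,\varsigma}-\chi_j)^{u^j}(x_j)+4D(x_j;u^j)\ge0 .$$
Treating all rungs as distinct variables, both polynomials have the form in Proposition 4.5. Apply that proposition to the first on $E$, and to the second on $E\cap\{\tau_j=\varsigma\}$ for each $j$ and $\varsigma$. Adding the results proves the claim. ∎

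#### Step 3. The coarse ladders

Let $A_i=\{\theta_0<\dots<\theta_m\}$, and call the intervals between consecutive points *gaps*. From now on, $u^i$ denotes the *coarse ladder*, defined as follows. It equals $1$ below $\theta_0$ and $0$ above $\theta_m$. On each gap, it is given by the tree of Proposition 4.4, with $\theta$ the midpoint and $\rho$ half the length of the gap. Put
$$\mathcal D=\sum_i\tilde{\mathbb E}[D(\bar x_i;u^i)]\ge0 .$$

**Proposition 4.7.** *Let $\tilde u^1,\dots,\tilde u^n$ be any ladders, and put $\tilde{\mathcal D}=\sum_i\tilde{\mathbb E}[D(\bar x_i;\tilde u^i)]$. Then $\tilde{\mathbb E}[\tilde\Phi]\ge-6\tilde{\mathcal D}$. If $\tilde{\mathbb E}[\tilde\Phi]\le0$, then also $\mathcal D\le\Gamma^{10}\tilde{\mathcal D}$.*

*Proof.* Let $V_{j,0}(t)=a_j(t-y_j)^2$ and $V_{j,\pm1}(t)=\lambda_j$. The equations in (P2) imply
$$(w-\bar w)^\top(H\bar w-b)=0,\qquad\bar v_j=|\tau_j|(\bar x_j-y_j).$$
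Together with (4.7), this gives $\tilde{\mathbb E}[\tilde\Phi]=G+G'$, where
$$G=\tilde{\mathbb E}\Big[q(\bar x)+\sum_jV_{j,\tau_j}(\bar x_j)\Big],\qquad G'=\tilde{\mathbb E}\big[\|w-\bar w\|_H^2\big]\ge0 .$$

We have $V_{j,0}^{\tilde u^j}=V_{j,0}-a_jD(\cdot\,;\tilde u^j)$, and constants are unchanged by a ladder. So replacing $V$ by $V^{\tilde u}$ cannot increase $G$. By (4.1) and (4.7), Proposition 4.6 applies to $V$ on the whole set of sign vectors. It gives $G\ge-6\tilde{\mathcal D}$, which proves the first claim.

Now assume $G+G'\le0$. Then $G\le0$ and $G'\le6\tilde{\mathcal D}$.

*Sign constraints.* Put $B_{j,\varsigma}(t)=a_j(\varsigma(y_j-t))_+^2$. By (4.7),
$$\inf\{\Phi(x,v):\operatorname{sign}(v)=\tau\}=q(x)+\sum_j(V_{j,\tau_j}+B_{j,\tau_j})(x_j).\tag{4.8}$$
Let $\xi=\int_{-\infty}^{y_j}(1-\tilde u^j_\theta)\,d\theta$. Then
$$\begin{aligned}\frac1{a_j}B_{j,1}^{\tilde u^j}(t)&=2\int_{-\infty}^{y_j}(1-\tilde u_\theta^j)(\theta-t)\,d\theta\\&=-2\xi(t-y_j)-\xi^2-2\iint_{\theta<\theta'<y_j}(1-\tilde u^j_\theta)\tilde u^j_{\theta'}\,d\theta\,d\theta'.\end{aligned}$$
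On the event $\tau_j=1$ we may replace $\bar x_j-y_j$ by $\bar v_j$. Moreover
$$-2\xi\bar v_j-\xi^2=(v_j-\bar v_j)^2-(v_j-\bar v_j-\xi)^2-2\xi v_j .$$
By (P1) and (P3), it follows that
$$\tilde{\mathbb E}\big[\mathbf 1[\tau_j=1]\,B_{j,1}^{\tilde u^j}(\bar x_j)\big]\le\tilde{\mathbb E}\big[\mathbf 1[\tau_j=1]\,(v_j-\bar v_j)^2\big].$$
The case $\tau_j=-1$ is symmetric, and $B_{j,0}=0$. Hence
$$\sum_j\tilde{\mathbb E}\big[B_{j,\tau_j}^{\tilde u^j}(\bar x_j)\big]\le\tilde{\mathbb E}\big[\|w-\bar w\|^2\big]\le\Gamma G'.\tag{4.9}$$

*Splitting the coarse error.* Write $D(t;u^i)$ as a sum of at most $2n+1$ functions $\psi$. One of them is $(\theta_0-t)_+^2+(t-\theta_m)_+^2$. The others are the integrals of $2\omega_\theta(t)$ over single gaps. Each $\psi$ depends on at most one rung and has $|\psi''|\le2$. We claim that
$$\psi(x_i)\le\Gamma^7\Phi(w)\qquad\forall w,\tag{4.10}$$
where the rung is evaluated at $\operatorname{sign}(v)$.

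For the first function, (4.10) follows from Proposition 4.1. Consider a gap with midpoint $\theta$ and length $2\rho$. If its rung equals $\mathbf 1[x_i>\theta]$, then $\psi(x_i)\le\operatorname{dist}(x_i,A_i)^2$, and Proposition 4.1 applies again. Otherwise Proposition 4.4 gives $\psi(x_i)\le4\rho(\rho+|x_i-\theta|)\le4\Gamma^6\Phi(w)$. This proves (4.10).

On a leaf $E$ of the tree for its rung, $\psi$ is a fixed function of $t$. By (4.8) and (4.10), Proposition 4.6 applies on $E$ to the ladders $\tilde u^j$ and the functions
$$\varphi_{j,\varsigma}=V_{j,\varsigma}+B_{j,\varsigma}-\mathbf 1[j=i]\,\Gamma^{-7}\psi .$$
Summing over the leaves and using (4.9), we get
$$\tilde{\mathbb E}\big[\psi^{\tilde u^i}(\bar x_i)\big]\le\Gamma^7(G+\Gamma G'+6\tilde{\mathcal D})\le\Gamma^9\tilde{\mathcal D}.$$

Finally, $\sum_\psi\psi(t)=D(t;u^i)$ is $t^2$ plus an affine function of $t$. By (4.5), $\sum_\psi\psi^{\tilde u^i}=D(\cdot\,;u^i)-D(\cdot\,;\tilde u^i)$. Over all periods there are at most $n(2n+1)\le\Gamma-1$ functions $\psi$. Thus $\mathcal D-\tilde{\mathcal D}\le(\Gamma-1)\Gamma^9\tilde{\mathcal D}$, and the second claim follows. ∎

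#### Step 4. The fine ladders

**Proposition 4.8.** *For each $i$ there is a short tree with the following property. On each leaf $E$, the equations in (P2) imply*
$$\bar x_i=\alpha^0+\alpha^-\bar x_{j^-}+\alpha^+\bar x_{j^+},\qquad0\le\alpha^\pm\le\Gamma^{-10},$$
*where the indices and coefficients depend only on $E$, and either of the last two terms may be absent.*

*Proof.* Let $k=\lceil\sqrt\nu\rceil$ and $L=2k\lceil10\log_2\Gamma\rceil+1$. The tree reads $\tau_i$ and finds the $L$ nearest zeros of $\tau$ on each side of $i$. Let $j^-$ and $j^+$ be the outermost zeros found. If a side has fewer than $L$ zeros, set $j^-=0$ or $j^+=n+1$, and omit the corresponding term.

A leaf determines $|\tau_j|$ for $j^-<j<j^+$. Eliminating $\bar v_j$ from the equations in (P2) gives, for these $j$,
$$\big(c_j+c_{j+1}+a_j(1-|\tau_j|)\big)\bar x_j-c_j\bar x_{j-1}-c_{j+1}\bar x_{j+1}=\text{constant},$$
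where $\bar x_0=0$. The matrix of this system is positive definite, with nonpositive off-diagonal entries. Solving it yields the stated identity with $\alpha^\pm\ge0$.

Suppose that $j^-\ge1$. Then $\alpha^-=h_i$, where $h\ge0$ solves the homogeneous system with $h_{j^-}=1$ and $h_{j^+}=0$. Summing the equations from $j$ to $j^+-1$ gives
$$c_j(h_{j-1}-h_j)\ \ge\sum_{j\le l<j^+,\ \tau_l=0}a_lh_l .$$
In particular, $h$ is nonincreasing.

Let $j^-=l_0<\dots<l_{L-1}<i$ be the zeros found on the left. For $r+2k\le L-1$ and $l_r<j\le l_{r+k}$, the last inequality gives $h_{j-1}-h_j\ge kh_{l_{r+2k}}/\nu$. There are at least $k$ such indices $j$. Hence
$$h_{l_r}\ge(1+k^2/\nu)\,h_{l_{r+2k}}\ge2h_{l_{r+2k}}.$$
Iterating gives $h_i\le\Gamma^{-10}$. The bound on $\alpha^+$ is symmetric. ∎

It remains to build a ladder for a sum from ladders for its two terms, at a polynomial loss. The gaps may have very different lengths, so each threshold consults only the gaps that are long enough to matter for it.

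**Proposition 4.9.** *There are ladders $\tilde u^1,\dots,\tilde u^n$ with $\tilde{\mathcal D}\le\Gamma^{-11}\mathcal D$.*

*Proof.* Fix $i$. Every rung of $\tilde u^i$ first runs the tree of Proposition 4.8. We define the rungs on one leaf $E$, translating the thresholds so that $\alpha^0+\alpha^-\min A_{j^-}+\alpha^+\min A_{j^+}=0$. Terms that are absent or have coefficient zero are omitted.

List the gaps of the two scaled grids $\alpha^\pm A_{j^\pm}$ by length, as $\Delta_1\ge\dots\ge\Delta_m>0$, where $m\le4n$. Let $u_1,\dots,u_m$ be their coarse rungs. Write $k\prec l$ if gaps $k$ and $l$ belong to the same grid and $k$ lies to the left of $l$. An *inversion* is a pair $k\prec l$ with $u_k=0$ and $u_l=1$. Its *weight* is $\Delta_k\Delta_l$. The total weight of the inversions is
$$\mathcal I=\sum_{k\prec l}\Delta_k\Delta_l(1-u_k)u_l .$$
Put $\delta_\pm=\alpha^\pm(\bar x_{j^\pm}-\hat x_{j^\pm})$, with $\hat x$ taken from the coarse ladders. By (4.5) and Proposition 4.8, on $E$ we have
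$$\bar x_i=\delta_-+\delta_++\sum_k\Delta_ku_k,\qquad\delta_-^2+\delta_+^2+2\mathcal I=\sum_\pm(\alpha^\pm)^2D(\bar x_{j^\pm};u^{j^\pm}).\tag{4.11}$$

We will use the following observation. Suppose that a short tree computes $F$, and that each of its leaves with $F>0$ exhibits an inversion of weight at least $F/M$. Then
$$\tilde{\mathbb E}[\mathbf 1_EF]\le M\,\tilde{\mathbb E}[\mathbf 1_E\mathcal I].\tag{4.12}$$
Indeed, on each leaf the remaining terms of $\mathcal I$ have nonnegative value under $\tilde{\mathbb E}$.

*Binary searches.* For $0\le r\le m$, consider only the gaps $1,\dots,r$. Arrange those of each grid from left to right, with a dummy $1$ before them and a dummy $0$ after them. Binary search finds a $1$ immediately followed by a $0$, using $O(\log n)$ coarse rungs. It is therefore a short tree.

Let $\pi^r\in\{0,1\}^r$ be the *sorted* pattern that equals, in each grid, $1$ up to that position and $0$ after it. If $u_k\ne\pi_k^r$ for some $k\le r$, then gap $k$ forms an inversion with one of the gaps at which the search ended. Its weight is at least $\Delta_k\Delta_r$. This has the following consequence.

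> (∗∗) If $k\le r\le r'$ and $\pi_k^r\ne\pi_k^{r'}$, then the two searches and the value of $u_k$ exhibit an inversion of weight at least $\Delta_k\Delta_{r'}$.

*The ladder.* Let $p_r=\sum_{k\le r}\Delta_k\pi_k^r$ and $T_r=\sum_{k>r}\Delta_k$. Let $U_r$ be the union of the intervals $[p,p+T_r]$, where $p$ ranges over the values $\sum_{k\le r}\Delta_k\pi_k$ of all sorted patterns $\pi\in\{0,1\}^r$. The sets $U_r$ do not depend on $\tau\in E$.

A restriction of a sorted pattern is sorted. Hence $[0,T_0]=U_0\supseteq U_1\supseteq\dots\supseteq U_m$, and $U_m$ is finite. For $1\le r\le m$ there are at most $m^2$ sorted patterns of length $r-1$, and $T_{r-1}\le m\Delta_r$. So
$$|U_{r-1}|\le m^3\Delta_r.\tag{4.13}$$

Put $\Theta_r=U_{r-1}\setminus U_r$, and define
$$\tilde u_\theta=\mathbf 1[p_r>\theta]\qquad\text{for }\theta\in\Theta_r.$$
Set $\tilde u_\theta=1$ for $\theta<0$, and $\tilde u_\theta=0$ for all remaining $\theta$. We bound the two terms of $D(\bar x_i;\tilde u)$ in (4.5) separately.

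*The square.* Let $M_r(p)=|U_r\cap(-\infty,p)|$. Since $M_0(p_0)=0$ and $M_m\equiv0$,
$$\int_0^\infty\tilde u_\theta\,d\theta=\sum_{r=1}^m\big(M_{r-1}(p_r)-M_r(p_r)\big)=\sum_{r=1}^m(\Delta_ru_r+J_r),$$
where
$$J_r=M_{r-1}(p_r)-M_{r-1}(p_{r-1})-\Delta_ru_r .$$
By (4.13), $|J_r|\le2m^3\Delta_r$.

If $\pi^r=(\pi^{r-1},u_r)$, then $p_r=p_{r-1}+\Delta_ru_r$ and $[p_{r-1},p_r]\subseteq U_{r-1}$, so $J_r=0$. Otherwise, either $\pi^r_r\neq u_r$ or (∗∗) applies. In both cases a short tree exhibits an inversion of weight at least $\Delta_r^2$. By (4.12),
$$\tilde{\mathbb E}[\mathbf 1_EJ_r^2]\le4m^6\,\tilde{\mathbb E}[\mathbf 1_E\mathcal I].$$
By (4.11), the square in (4.5) is $(\delta_-+\delta_+-\sum_rJ_r)^2$. It is bounded by $(m+2)(\delta_-^2+\delta_+^2+\sum_rJ_r^2)$, and the difference is a sum of squares.

*The double integral.* The second term of (4.5) equals $\sum_{r,r'}I_{rr'}$, where $I_{rr'}$ is twice the area of
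$$\{(\theta,\theta')\in\Theta_r\times\Theta_{r'}:\ p_r\le\theta<\theta'<p_{r'}\}.$$
Let $r_0=\min\{r,r'\}$ and $r_1=\max\{r,r'\}$.

Suppose first that $\pi^{r_1}$ extends $\pi^{r_0}$. Then $p_r$ and $p_{r'}$ both lie in $[p_{r_0},p_{r_0}+T_{r_0}]$. This interval is contained in $U_{r_0}$, so it misses $\Theta_{r_0}$. Hence $I_{rr'}=0$.

Otherwise, let $k$ be the first index at which the two patterns differ. Then $|p_r-p_{r'}|\le m\Delta_k$, and (4.13) gives
$$I_{rr'}\le2|\Theta_{r_1}|\,m\Delta_k\le2m^4\Delta_k\Delta_{r_1}.$$
By (∗∗) and (4.12), $\tilde{\mathbb E}[\mathbf 1_EI_{rr'}]\le2m^4\,\tilde{\mathbb E}[\mathbf 1_E\mathcal I]$.

*Summation.* Combining these bounds and using (4.11), we obtain
$$\begin{aligned}\tilde{\mathbb E}[\mathbf 1_ED(\bar x_i;\tilde u^i)]&\le(m+2)\,\tilde{\mathbb E}[\mathbf 1_E(\delta_-^2+\delta_+^2)]+\big(4m^7(m+2)+2m^6\big)\tilde{\mathbb E}[\mathbf 1_E\mathcal I]\\&\le7(4n)^8\,\Gamma^{-20}\sum_j\tilde{\mathbb E}[\mathbf 1_ED(\bar x_j;u^j)].\end{aligned}$$
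Sum over the leaves $E$ and then over $i$. Since $7n(4n)^8\le\Gamma^9$, the result is $\tilde{\mathcal D}\le\Gamma^{-11}\mathcal D$. ∎

*Proof of Theorem 3.1.* Suppose that $\tilde{\mathbb E}[\tilde\Phi]<0$, and take the ladders of Proposition 4.9. By Proposition 4.7,
$$0\le\tilde{\mathcal D}\le\Gamma^{-11}\mathcal D\le\Gamma^{-1}\tilde{\mathcal D}.$$
Thus $\tilde{\mathcal D}=0$. The first claim of Proposition 4.7 now gives $\tilde{\mathbb E}[\tilde\Phi]\ge0$, a contradiction.

By §4.1, $R_d=\operatorname{cl\,conv}(X_n)$. All trees used are short, and $\log\Gamma=O(\log(n\kappa))$, which gives the stated bound on $d$. ∎

## 5. Conclusions

We gave an exact semidefinite description of the $n$-period convex hull for outlier detection in a Wiener process, with outliers of either sign and no side constraints. Its size is quasi-polynomial when $\nu$ is polylogarithmic and $\kappa$ is polynomial in $n$. The proof uses decay of correlations to show that an error term is bounded by a fraction of itself, and hence vanishes.

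We do not know whether polynomial size is possible, whether conic quadratic constraints suffice at a comparable size, or whether the dependence on $\nu$ can be removed. The hull under a cardinality constraint is also not covered, since that constraint destroys the lattice structure used in Step 1.
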